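\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\vbl}{\mathrm{vbl}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\En}{\mathsf{En}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eps}{\varepsilon}

\title{Learning random CNF formulas from uniform solutions\\ in near-cubic time up to the satisfiability threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider exact learning of a random $n$-variable $k$-CNF formula from i.i.d.\ uniform solutions. For every constant $k\ge3$, every constant density below the satisfiability threshold, and every constant $\eps>0$, we give an algorithm that succeeds with probability $1-o(1)$ in time $O(n^{3+\eps})$ from $n^{o(1)}$ samples. The previous guarantee had running time above $n^k$, and it required $k\ge10^5$ and density at most $2^{k-\widetilde O(k^{4/5})}$. Our algorithm uses no correlation decay. Its main step list-recovers a random clause from samples of an \emph{arbitrary} distribution conditioned on that clause, provided the variables of the clause are unconstrained with constant probability. The number of samples is $n^{O((k-1)^{-\log^*n})}$, which is optimal up to the constant in the exponent, even for approximate learning.
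\end{abstract}

\section{Introduction}

A $k$-CNF formula $\Phi$ on a set $V$ of $n$ Boolean variables is a conjunction of clauses, where each clause $c$ is a disjunction of literals on a set $\vbl(c)$ of $k$ variables. The uniform distribution $\mu_\Phi$ on its solutions is a basic example of a Markov random field (MRF) with $k$-wise hard constraints. In \emph{exact learning}, an algorithm sees independent samples from $\mu_\Phi$ and must return a formula with the same solutions as $\Phi$. We measure both the number of samples and the running time.

The classical method is Valiant's algorithm~\cite{Val}: list all $2^k\binom nk$ clauses and keep those that no sample violates. Feng, Yang, Yu, and Zhang~\cite{FYYZ} showed that it needs few samples on random formulas. If $k\ge10^5$ and the clause density is at most $2^{k-\widetilde O(k^{4/5})}$, then $\widetilde O(n^{\exp(-\sqrt k)})$ samples suffice. They asked whether the density can be raised to $2^k/\mathrm{poly}(k)$, and whether the number of samples can be made subpolynomial or polylogarithmic.

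However few samples it uses, Valiant's algorithm spends time $\Omega(n^k)$. The algorithms for general MRFs of order $k$ also take time $n^{\Theta(k)}$~\cite{KM,HKM}, and for that class this is necessary if sparse parities with noise are hard to learn~\cite{KM}. We show that random formulas have no such barrier anywhere in the satisfiable phase.

\subsection{Our results: Learning random CNF formulas up to the threshold}

Let $\Phi(k,n,m)$ consist of $m$ independent clauses, each uniform among the $2^k\binom nk$ possibilities. For every $k\ge3$ there is a threshold $\alpha_\star(k)$ such that $\Phi(k,n,\lfloor\alpha n\rfloor)$ is satisfiable with probability $1-o(1)$ if $\alpha<\alpha_\star(k)$, and with probability $o(1)$ if $\alpha>\alpha_\star(k)$. This was proved for large $k$ by Ding, Sly, and Sun~\cite{DSS}, and for all $k$ by Carenini~\cite{Car} and by OpenAI~\cite{OAI}.

\begin{problem}\label{prob}
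Exact learning of a random CNF formula.
\begin{itemize}
\item \textbf{Input}: $n$, $k$, and $T$ independent samples from $\mu_\Phi$, where $\Phi=\Phi(k,n,\lfloor\alpha n\rfloor)$.
\item \textbf{Output}: A $k$-CNF formula $\widehat\Phi$ such that $\mu_{\widehat\Phi}=\mu_\Phi$ with probability $1-o(1)$ over the formula, the samples, and the algorithm.
\end{itemize}
\end{problem}

Let $\log^*$ be the iterated binary logarithm, and put
\[
\Lambda=\Lambda(k,n)=\frac{\ln n}{(k-1)^{\log^*n}}=o(\ln n).
\]

\begin{theorem}\label{thm:main}
Let $k\ge3$, $0<\alpha<\alpha_\star(k)$, and $\eps>0$ be constants. There are a constant $C=C(k,\alpha)$ and a randomized algorithm that solves Problem~\ref{prob} with $T=\lceil e^{C\Lambda}\rceil=n^{o(1)}$ samples in time $O_{k,\alpha,\eps}(n^{3+\eps})$. If $k\ge4$, then with probability $1-o(1)$ the output is exactly the set of clauses of $\Phi$.
\end{theorem}

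The exponent of the running time depends on neither $k$ nor $\alpha$, and it improves on Valiant's for every $k\ge4$. For large $k$, the known polynomial-time algorithms find even one solution only up to density about $2^k\ln k/k$~\cite{CO}. Theorem~\ref{thm:main} continues to $\alpha_\star(k)\sim2^k\ln2$. It thus covers the phase in which a few clusters of solutions are predicted to carry most of $\mu_\Phi$, so that distant variables are strongly correlated~\cite{KMRSZ}.

The guarantee is asymptotic, and its constants are very large. In one respect it is weaker than that of~\cite{FYYZ}, where the exceptional formulas have probability $o(1/n)$ rather than $o(1)$.

No amount of computation gives a substantially smaller number of samples.

\begin{theorem}\label{thm:lower}
Let $k\ge3$ and $0<\alpha<\alpha_\star(k)$ be constants. There is $c=c(k,\alpha)>0$ such that the following holds for $\Phi=\Phi(k,n,\lfloor\alpha n\rfloor)$. If an algorithm receives at most $e^{c\Lambda}$ samples from $\mu_\Phi$ and outputs any distribution $\widehat\mu$, then $d_{\rm TV}(\widehat\mu,\mu_\Phi)\to1$ in probability.
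\end{theorem}

So, for success probability $1-o(1)$, subpolynomially many samples suffice at every density below the threshold, and polylogarithmically many suffice at none.

\subsection{Our results: Finding a random clause in an arbitrary distribution}

For a clause $c$ of $\Phi$, the distribution $\mu_\Phi$ is $\mu_{\Phi-c}$ conditioned on $c$, and $c$ is independent of $\mu_{\Phi-c}$. Our search for $c$ needs only one further property.

\begin{definition}[Free clause]
Let $\pi$ be a distribution on $\{\pm1\}^V$ and let $c$ be a clause on $k$ distinct variables. Let $F_c$ be the set of assignments $x$ such that $\pi$ is constant on the $2^k$ assignments that agree with $x$ outside $\vbl(c)$. The clause is \emph{$\delta$-free} for $\pi$ if $\pi(F_c)\ge\delta$.
\end{definition}

\begin{theorem}\label{thm:hidden}
Let $k\ge3$ and $\eps>0$ be constants. There is a randomized algorithm that takes $\lceil\log^8n\rceil$ samples, runs in time $O(n^{3+\eps})$, and outputs $O(n^{2+\eps})$ clauses, with the following guarantee. Let $\pi$ be any distribution on $\{\pm1\}^V$, unknown to the algorithm. Let $c$ consist of $k$ independent uniform literals, and draw the samples from $\pi(\cdot\mid c)$. Then for every constant $\delta>0$, uniformly in $\pi$,
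\[
\PP[c\text{ is $\delta$-free for $\pi$ and is not in the output}]=o(1).
\]
\end{theorem}

\subsection{Related works and open problems}

\paragraph{Related works}
The closest work is~\cite{FYYZ}. It reduces the sample complexity of Valiant's algorithm to \emph{$\theta$-resilience}: every assignment of $k$ variables has probability $0$ or at least $\theta$. For pairwise constraints this property appears in~\cite{BGS,BCSV}. The proof of resilience in~\cite{FYYZ} rests on the Lov\'asz local lemma. Sampling algorithms for random $k$-SAT have since reached the reconstruction threshold~\cite{Rec}, which for large $k$ is still a factor of order $k/\ln k$ below $\alpha_\star(k)$.

The $n^{\Theta(k)}$ barrier has been bypassed with other kinds of data. Gaitonde, Moitra, and Mossel~\cite{GMM} use trajectories of Glauber dynamics. Sellie~\cite{Sel} learns random DNF formulas from labeled examples under the uniform distribution on the cube.

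We use several existing ideas. Greedy growth of a conditioning set is due to Bresler~\cite{Bre}, and decorrelation by random pinning to Montanari~\cite{Mon} and Raghavendra and Tan~\cite{RT}. Replacing a short clause by several random $k$-clauses goes back to Friedgut~\cite{Fri}, with a counting version by Abbe and Montanari~\cite{AM}. Deleting variables to expose independent $(k-1)$-clauses is used in~\cite{AM,OAI,OAIv}. Section~\ref{sec:entropy} adapts the interpolation of~\cite{FL,BGT,AM}.

\paragraph{Open problems}
\begin{itemize}
\item \textbf{Running time.} Can the exponent $3$ be lowered to $2$ or less at all these densities?
\item \textbf{Other constraints.} Can a sparse random graph be learned from $n^{o(1)}$ uniform proper colorings up to the colorability threshold?
\end{itemize}

\section{Technical overview}

\subsection{Finding the clauses}

Fix a variable $w$ of the unknown clause $c$, and write $\pi=\mu_{\Phi-c}$. A greedy search grows a set $S$ by adding any variable that helps to predict $x_w$ given $x_S$. It stops after a bounded number of scans of $V$. It can miss a variable $u$ of $c$, because conditioning on $x_S$ may create a correlation between $u$ and $w$ under $\pi$ that cancels the effect of $c$.

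But in that case $u$ helps to predict $x_w$ under $\pi$. Imagine running the search on many independent clauses through $w$, keeping $S$ from one run to the next and adding the missed variables to it. Each failure improves the prediction under $\pi$, so only boundedly many runs fail. Thus a search that has first practiced on random clauses of its own will usually find $c$.

Practicing requires access to $\pi$. We guess a second literal $\ell_2$ of $c$. Conditioning on $\ell_2$ switches $c$ off, so we can sample $\pi(\cdot\mid\ell_2)$. This conditioning may add many false candidates to a scan. However, the number of candidates is at most $n$, so along a sequence of random literals it can rarely grow by a factor $n^\gamma$. We hide $\ell_2$ at a random position of such a sequence. Two guesses and a bounded number of scans give the exponent $3$.

This finds all but $o(n)$ clauses. The rest are peeled off by an exact test that applies to any variable with only one unknown clause.

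\subsection{Resilience without the local lemma}

Both stages need lower bounds on marginal probabilities. The only global fact we use is that $\frac1n\ln Z(\Phi)$, where $Z$ counts solutions, converges to a locally Lipschitz function of $\alpha$. From it we derive three successively stronger statements.
\begin{enumerate}
\item \emph{Most of $t$ random literals can be imposed at cost $e^{-O(t)}$.} The formula already contains linearly many strong soft unit clauses, formed by variables of degree one. Lipschitz continuity forces a typical solution to satisfy most of them.
\item \emph{All of $j$ random literals can be imposed at cost $e^{-O(j)}$, except with probability $e^{-j}$.} Imposing a literal creates some $(k-1)$-clauses, and few of these require a further literal. The resulting branching process is subcritical.
\item \emph{The exceptional probability can be made smaller than $n^{-k}$.} The clauses around a set of variables can be satisfied in $k-1$ independent ways. This raises the exceptional probability to the power $k-1$, and the step can be repeated $\log^*n-O(1)$ times.
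\end{enumerate}

\subsection{Conventions}

We identify literals, clauses, and formulas with their sets of satisfying assignments in $\{\pm1\}^V$, and $Z(\cdot)$ is the size of such a set. A set $\Gamma$ of literals stands for their conjunction. We write $\pi|A$ for $\pi(\cdot\mid A)$, $\log$ for $\log_2$, and ``whp'' for probability $1-o(1)$.

In the \emph{literal model}, used in~\cite{FYYZ}, all $km$ literals are independent and uniform. The event that no clause repeats a variable has probability $\Omega(1)$, and conditioning on it gives $\Phi(k,n,m)$. Hence whp statements pass from the literal model to $\Phi(k,n,m)$. Sections~\ref{sec:res} and~\ref{sec:lower} use the literal model.

\section{Finding a random clause in an arbitrary distribution}

In this section we prove Theorem~\ref{thm:hidden}.

\subsection{The gain of a variable}

Fix a variable $w$. For a distribution $\nu$, a set $S\subseteq V\setminus\{w\}$, and a variable $z\ne w$, define the \emph{energy} and the \emph{gain} by
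\[
\En_\nu(S)=\E_\nu\bigl[\E_\nu[x_w\mid x_S]^2\bigr]\in[0,1],\qquad
G_\nu(z\mid S)=\En_\nu(S\cup\{z\})-\En_\nu(S)\ge0.
\]
The energy is the maximum of $\E_\nu[2x_wg-g^2]$ over functions $g=g(x_S)\in[-1,1]$. So both quantities are $O(1)$-Lipschitz, in total variation, in the joint law of the variables involved.

\begin{lemma}\label{lem:signal}
Let $c$ be $\delta$-free for $\nu$, and let $w,u\in\vbl(c)\setminus S$ be distinct. Then
\[
\max\{G_\nu(u\mid S),\,G_{\nu|c}(u\mid S)\}\ge4(2^{-k}\delta)^4.
\]
\end{lemma}

\begin{proof}
Fix a value $\sigma$ of $x_S$ of probability $p>0$. Let $p_{ab}$ be the probability that $x_S=\sigma$ and that the literals of $c$ on $w$ and $u$ have truth values $a$ and $b$. Put $d=p_{11}p_{00}-p_{10}p_{01}$. The contribution of $\sigma$ to $G_\nu(u\mid S)$ is
\[
\frac{4d^2}{p\,(p_{00}+p_{10})(p_{01}+p_{11})}\ge\frac{16d^2}{p^3},
\]
read as $0$ if the denominator vanishes. Restricting $\nu$ to $c$ lowers $p_{00}$ by $\nu(\sigma\wedge\neg c)$ and leaves the other three numbers unchanged. It turns $d$ into $d'=d-p_{11}\nu(\sigma\wedge\neg c)$. Normalizing can only increase the contribution, so $\sigma$ contributes at least $16d'^2/p^3$ to $G_{\nu|c}(u\mid S)$.

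Let $f=\nu(\sigma\wedge F_c\wedge\neg c)$. Flipping $w$ and $u$ inside $F_c$ shows that $p_{11}\ge f$. Hence $d-d'\ge f^2$ and $d^2+d'^2\ge f^4/2$. By Jensen's inequality, the sum of the two gains is at least
\[
8\sum_\sigma\frac{f^4}{p^3}\ge8\Bigl(\sum_\sigma f\Bigr)^4\ge8(2^{-k}\delta)^4.\qedhere
\]
\end{proof}

\subsection{The search algorithm}

Put $R=\lceil\log\log n\rceil$. The algorithm runs $\lceil n^{\eps/2}\rceil$ independent copies of the following trial for each ordered pair of literals, always on the same samples. It outputs all the clauses they return.

\begin{tcolorbox}[title={Trial$(\ell_1,\ell_2)$},colback=white,colframe=black,coltitle=black,colbacktitle=gray!20,fonttitle=\bfseries]
Let $w$ be the variable of $\ell_1$, $S=\emptyset$, and $c'=\ell_1$. Draw $r$ uniformly from $\{0,\dots,R-1\}$, and let $\Gamma$ consist of $r$ independent uniform literals. Make $R$ moves, each chosen uniformly from the following.
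\begin{enumerate}
\item Add a uniform literal to $\Gamma$.
\item Replace $c'$ by the disjunction of $\ell_1$ and $k-1$ independent uniform literals.
\item Add $\vbl(c')\setminus\{w\}$ to $S$.
\item Draw $\tau$ uniformly from $\{1/R,2/R,\dots,1\}$. Condition the empirical distribution on $\Gamma$ or on $\Gamma\wedge c'\wedge\ell_2$, each with probability $1/2$. Add to $S$ a uniform variable whose gain is at least $\tau$, if there is one.
\end{enumerate}
Return all $k$-clauses on $S\cup\{w\}$.
\end{tcolorbox}

A move that conditions on an event containing no sample is skipped. A trial takes time $n^{1+o(1)}$ and returns $n^{o(1)}$ clauses, which gives the stated complexity.

For the analysis, fix $\delta,\zeta\in(0,1)$. Choose an integer $N$ with $2/N\le4(2^{-k}\delta/4)^4$, and define the constants
\[
L=\Bigl\lceil\frac{3N}\zeta\Bigr\rceil,\quad s=L(N+1),\quad\gamma=\frac\eps{4s},\quad M=\Bigl\lceil\frac{6s}{\gamma\zeta}\Bigr\rceil,\quad\Delta=\frac1{NM},\quad\kappa_i=\frac2N-i\Delta .
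\]
Note that $s$ does not depend on $M$. All estimates below are uniform in $\pi$.

\subsection{Initial pinning}

Draw $r$ as in the trial, and independent uniform variables $v_1,v_2,\dots$. Let $\Gamma_0$ fix $v_1,\dots,v_r$ according to a sample from $\pi$. Put $\pi_0=\pi|\Gamma_0$, and let $\Sigma$ be its covariance matrix. For each $u$, the chain rule gives
\[
\sum_{r<R}I(x_u;x_{v_{r+1}}\mid x_{v_1},\dots,x_{v_r})\le\ln2 .
\]
By Pinsker's inequality, $\E\|\Sigma\|_F^2=O(n^2/R)$. Call $\Gamma_0$ \emph{nice} if $\|\Sigma\|_{\rm op}\le nR^{-1/4}$ and $\pi(\Gamma_0)\ge4^{-R}$. Whp $\Gamma_0$ is nice.

Fix a nice $\Gamma_0$. Every event $A$ satisfies $\sum_u\Cov_{\pi_0}(\mathbf 1_A,x_u)^2\le\|\Sigma\|_{\rm op}=o(n)$. Let $\lambda$ be a random literal whose law is at most $1/\zeta$ times the uniform law and for which always $\pi_0(\lambda)\ge\delta/4$. Then $\E|\pi_0(A\mid\lambda)-\pi_0(A)|=o(1)$, uniformly in $A$. Consequently, if events $A$ and $B$ are chosen independently of $\lambda$ and $\pi_0(B)=\Omega(1)$, then whp
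\begin{equation}\label{eq:stable}
\pi_0(B\wedge\lambda)=\Omega(1)\quad\text{and}\quad\pi_0(A\mid B\wedge\lambda)=\pi_0(A\mid B)+o(1).
\end{equation}

\subsection{The ideal run}

Fix a nice $\Gamma_0$. Fix a literal $\ell_1$, on a variable $w$, such that a random clause with first literal $\ell_1$ is $\delta/2$-free for $\pi_0$ with probability at least $\zeta$. Let $\mathcal D$ be the law of that clause conditioned on being $\delta/2$-free. A \emph{pin} is an independent copy of the second literal of a clause from $\mathcal D$. Pins satisfy the hypotheses of~\eqref{eq:stable}.

The \emph{ideal run} knows $\pi_0$. It starts with $S=\Gamma=\emptyset$ and has $L$ rounds. Round $j$ draws $c_j\sim\mathcal D$ and repeats the following \emph{step} at most $N+1$ times.
\begin{quote}
Draw $i$ uniformly from $\{0,\dots,M-1\}$ and add $i$ fresh pins to $\Gamma$. Let
\[
K=\{z\ne w:G_{\pi_0|\Gamma\wedge c_j}(z\mid S)\ge\kappa_i\}.
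\]
If $K$ is empty, stop repeating. Otherwise add a uniform $z\in K$ to $S$.
\end{quote}
The round \emph{succeeds} if now $\vbl(c_j)\subseteq S\cup\{w\}$. In either case, it ends by adding $\vbl(c_j)\setminus\{w\}$ to $S$.

Let $J$ be independent and uniform in $[L]$. The clause $c_J$ will play the role of the unknown clause. Let $\ell_2$ be its second literal. The \emph{visible event} of a step in round $j\le J$ is $\Gamma\wedge c_j\wedge\ell_2$ if $j<J$, and $\Gamma\wedge c_J$ if $j=J$. In both cases it is contained in $c_J$. Let $G^*$ be the gain given $S$ under $\pi_0$ conditioned on the visible event.

Call the run \emph{good} if round $J$ succeeds and the following holds at every step of rounds $1,\dots,J$ that selects a variable $z$. The visible event has $\pi_0$-probability at least $1/\log n$, and
\begin{equation}\label{eq:good}
G^*(z)\ge\kappa_i-\Delta/4,\qquad\bigl|\{z':G^*(z')\ge\kappa_i-3\Delta/4\}\bigr|\le4n^\gamma|K|.
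\end{equation}
A run that conditions on a null event is stopped and is not good.

\begin{lemma}\label{lem:ideal}
For large $n$, the run is good with probability at least $1-\zeta$.
\end{lemma}

\begin{proof}
The run uses boundedly many pins, taken from an i.i.d.\ sequence independent of $c_1,\dots,c_L$. Whp the pins avoid the variables of these clauses. By~\eqref{eq:stable} applied to the events $F_{c_j}$, whp we have $\pi_0(\Gamma)=\Omega(1)$ at all times, and every $c_j$ is $\delta/4$-free for $\pi_0|\Gamma$ at all times. In particular $\pi_0(\Gamma\wedge c_j)=\Omega(1)$. The set $S$ has bounded size and each pin is independent of the past. So whp each pin added in round $j$ changes $\En_{\pi_0|\Gamma}(S)$ and $\En_{\pi_0|\Gamma\wedge c_j}(S)$ by $o(1)$.

\emph{Few rounds fail.} Each selected variable raises $\En_{\pi_0|\Gamma\wedge c_j}(S)$ by at least $1/N$. Hence a round selects at most $N$ variables, and it stops with $K=\emptyset$. Suppose it misses $u\in\vbl(c_j)\setminus\{w\}$. Then $G_{\pi_0|\Gamma\wedge c_j}(u\mid S)<2/N$, so Lemma~\ref{lem:signal} gives $G_{\pi_0|\Gamma}(u\mid S)\ge2/N$. The end of the round therefore raises $\En_{\pi_0|\Gamma}(S)$ by at least $2/N$. Whp at most $N$ rounds fail, and round $J$ fails with probability at most $\zeta/3+o(1)$.

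\emph{Few candidates are added.} Condition on the history before a step of round $j$, and consider the next $M$ pins. For $0\le i\le M$, let $K_i$ be the set $K$ obtained from the first $i$ of them and the threshold $\kappa_i$. Define $K_i^-\supseteq K_i$ in the same way with threshold $\kappa_i-3\Delta/4$. By~\eqref{eq:stable}, each element of $K_i^-$ lies in $K_{i+1}$ with conditional probability $1-o(1)$. By Markov's inequality, whp
\[
|K_i|\le|K_i^-|\le2|K_{i+1}|\qquad\text{for all }i<M.
\]
The numbers $\ln(1+|K_i|)$ thus lie in $[0,\ln n]$ and decrease by at most $\ln2$ at a time. They increase by more than $\gamma\ln n$ for at most $2/\gamma$ values of $i$. So, except with probability $2/(\gamma M)+o(1)$, the chosen $i$ has $K_i=\emptyset$ or $|K_{i+1}|\le2n^\gamma|K_i|$.

If $j=J$, the first inequality in~\eqref{eq:good} is trivial, and the set in the second is $K_i^-$, which has size at most $2|K_{i+1}|$.

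If $j<J$, then $\ell_2$ has the law of a pin and is independent of everything up to and including this step. We may therefore let $\ell_2$ be pin number $i+1$ in the preceding estimate. The set in~\eqref{eq:good} is then contained in $K_{i+1}$. Since $\ell_2$ is also independent of $z$, the first inequality and the bound on the visible event hold whp by~\eqref{eq:stable}.

There are at most $s$ steps, so these events fail with total probability at most $\zeta/3+o(1)$.
\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
Say that a nice $\Gamma_0$ \emph{exposes} $c$ if the ideal run for the first literal of $c$ is defined, $c$ is in the support of $\mathcal D$, and the run is good with probability at least $1/2$ given $c_J=c$. For each nice $\Gamma_0$, the probability that $c$ is $\delta/2$-free for $\pi_0$ but not exposed is at most $3\zeta$. Here $\zeta$ accounts for first literals with no ideal run, and $2\zeta$ comes from Lemma~\ref{lem:ideal}.

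If $c$ is $\delta$-free for $\pi$, then $\pi_0(F_c)\ge\delta/2$ with probability at least $\delta/2$. Whp $\Gamma_0$ avoids $\vbl(c)$. So with probability at least $\delta/3$, $\Gamma_0$ is nice and $c$ is $\delta/2$-free for $\pi_0$. By Markov's inequality, outside a set of clauses of probability $18\zeta/\delta$, every $\delta$-free clause is exposed with probability at least $\delta/6$. Fix such a clause $c=\ell_1\vee\dots\vee\ell_k$.

By Hoeffding's inequality and a union bound, whp the samples estimate the probability under $\pi|c$ of every conjunction of at most $2R$ literals to within $\log^{-3.4}n$. In a good run, the intersection of $\Gamma_0$ with a visible event is contained in $c$ and has probability $\Omega(\log^{-3}n)$. So all the gains $G^*$ in~\eqref{eq:good} are estimated to within $o(1)$ by the two conditionings of move~4. Fix such samples.

We compare Trial$(\ell_1,\ell_2)$ with the ideal run given $c_J=c$. The trial starts from any given $\Gamma_0$ with at least $2^{-R}$ times its probability above. It can then follow a good run through the steps of round $J$ in $O(1)$ moves. Moves 1--3 reproduce the pins, the clauses $c_j$ with $j<J$, and the ends of their rounds. Each loses a constant factor in probability. Move~4, with $\tau=\kappa_i-\Delta/2+O(1/R)$, reproduces a selection: by~\eqref{eq:good}, its candidate set contains $z$ and has size at most $4n^\gamma|K|$. Later moves only enlarge $S$.

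Only boundedly many such partial runs correspond to one sequence of moves. Hence the trial returns $c$ with probability at least
\[
2^{-R}R^{-O(1)}(4n^\gamma)^{-s}=n^{-\eps/4-o(1)}.
\]
Whp one of the $n^{\eps/2}$ copies succeeds. The probability in the theorem is therefore at most $18\zeta/\delta+o(1)$. The algorithm does not depend on $\zeta$, so we may let $\zeta\to0$.
\end{proof}

\section{Exact learning of random CNF formulas}

From now on, fix $k\ge3$ and $0<\alpha<\alpha_\star(k)$, and let $\Phi$ have $\lfloor\alpha n\rfloor$ clauses. We derive Theorem~\ref{thm:main} from two lemmas that are proved in Section~\ref{sec:res}.

\begin{lemma}[Typical clauses are free]\label{lem:free}
Let $c$ be the first clause of $\Phi$. Then
\[
\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \PP[c\text{ is not $\delta$-free for }\mu_{\Phi-c}]=0.
\]
\end{lemma}

\begin{lemma}[Strong resilience]\label{lem:strong}
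There is $C_0=C_0(k,\alpha)>0$ such that whp the following holds with $\theta=e^{-C_0\Lambda}$. Suppose that either
\begin{itemize}
\item[(a)] $\Psi=\Phi$ and $P$ is any set of $k$ variables, or
\item[(b)] $\Psi=\Phi-c$ and $P=\vbl(c)\cup\{y\}$, for any clause $c$ of $\Phi$ and any variable $y$.
\end{itemize}
Then there are a set $U\supseteq P$ and a set $I$ of at most $2k$ clauses of $\Psi$, with $\vbl(I)\subseteq U$, such that at least $\theta Z(\Phi)$ assignments of $V\setminus U$ make a literal true in every clause of $\Psi$ outside $I$.
\end{lemma}

Part (a) implies that $\Phi$ is $\theta$-resilient, since any assignment of $U$ that satisfies $I$ extends to at least $\theta Z(\Phi)$ solutions.

\subsection{Good properties of random CNF formulas}

For some constant $\rho>0$, the following standard properties of $\Phi(k,n,\lfloor\alpha n\rfloor)$ hold whp.
\begin{itemize}
\item[(P1)] The maximum degree of a variable is $O(\log n/\log\log n)$.
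\item[(P2)] Any $i\le2k+1$ clauses contain at least $(k-1)i$ variables. At most $\log\log n$ pairs of clauses share two variables.
\item[(P3)] Among any $i\le\rho n$ clauses, at least $i/(2k)$ have a variable that occurs in none of the others.
\end{itemize}
Property (P1) is a binomial tail bound. The expected number of sets of $i$ clauses on at most $v$ variables is at most $\binom mi\binom nv(v/n)^{ki}$. For bounded $i$ this is $O(n^{v-(k-1)i})$, which gives (P2). For $v=\lfloor(k-5/4)i\rfloor$ it is at most $(O(i/n))^{i/4}$, which sums to $o(1)$ over $i\le\rho n$. Finally, if $i$ clauses contain at least $(k-5/4)i$ variables, then at least $2(k-5/4)i-ki\ge i/2$ of these occur only once. This gives (P3).

Fix $\Phi$ with these properties and those of Lemma~\ref{lem:strong}.

\begin{lemma}\label{lem:valid}
A $k$-clause $c^*$ with $\mu_\Phi(\neg c^*)<\theta$ is implied by $\Phi$. It is a clause of $\Phi$, apart from $O(\log\log n)$ exceptions when $k=3$.
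\end{lemma}

\begin{proof}
Apply (a) with $P=\vbl(c^*)$. Then $I$ implies $c^*$. Let $I'\subseteq I$ be minimal with this property, and let $i=|I'|$. If $i=1$, then $c^*$ belongs to $\Phi$. Otherwise, falsifying $c^*$ turns $I'$ into a minimal unsatisfiable formula. Such a formula has more clauses than variables (Tarsi's lemma~\cite{AL}). By (P2),
\[
(k-1)i\le|\vbl(I')|\le k+i-1.
\]
This forces $k=3$, $i=2$, and equality throughout. So $c^*$ lies on the four variables of a pair counted in (P2).
\end{proof}

Let $c=\ell\vee c^-$ be a clause of $\Phi$, and let $v$ be the variable of $\ell$. Let $\mathcal E$ be the event that every other clause containing $v$ has a true literal on a variable other than $v$. For a literal $\ell'$ not on $v$, put
\begin{equation}\label{eq:test}
D(\ell')=\mu_\Phi(\mathcal E\wedge\ell'\wedge\ell)-\mu_\Phi(\mathcal E\wedge\ell'\wedge\neg\ell).
\end{equation}

\begin{lemma}\label{lem:test}
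Every literal $\ell'$ of $c^-$ has $D(\ell')=0$. At most $2k$ literals have $D(\ell')<\theta$.
\end{lemma}

\begin{proof}
Flipping $v$ is an involution on the solutions in $\mathcal E\wedge\ell'\wedge c^-$, and every solution that violates $c^-$ satisfies $\ell$. Hence $D(\ell')=\mu_\Phi(\mathcal E\wedge\ell'\wedge\neg c^-)$, which gives the first claim.

Let $\ell'$ be on a variable $y\notin\vbl(c)$, and apply (b). By (P2) applied together with $c$, any $i$ clauses of $I$ have at least $(k-1)(i+1)-(k+1)$ variables outside $P$. This is at least $i$ when $i\ge2$. A single clause has no variable outside $P$ only if it consists of $y$ and $k-1$ variables of $c$. By (P2), this happens for at most one $y$.

For every other $y$, Hall's theorem matches the clauses of $I$ to distinct variables of theirs in $U\setminus P$. Use these variables to satisfy $I$, make $\ell$ and $\ell'$ true, and make $c^-$ false. This extends to at least $\theta Z(\Phi)$ solutions in $\mathcal E$. So only literals on $k$ variables can have $D(\ell')<\theta$.
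\end{proof}

\subsection{The learning algorithm (Proof of Theorem~\ref{thm:main})}

Take $T=\lceil\theta^{-4}\rceil$ samples. Call a $k$-clause \emph{consistent} if all samples satisfy it.

\begin{tcolorbox}[title={Search and peel},colback=white,colframe=black,coltitle=black,colbacktitle=gray!20,fonttitle=\bfseries]
\begin{enumerate}
\item Run the algorithm of Theorem~\ref{thm:hidden}. Let $\widehat\Phi$ consist of the consistent clauses in its output.
\item Make $\lceil3k\ln n\rceil$ passes. In a pass, do the following for each literal $\ell$, with variable $v$, and each subset of the clauses of $\widehat\Phi$ containing $v$. Estimate~\eqref{eq:test} for all $\ell'$, with $\mathcal E$ defined by this subset. If at most $2k$ literals have an estimate at most $T^{-1/3}$, add to $\widehat\Phi$ every consistent clause formed by $\ell$ and $k-1$ of them.
\item Return $\widehat\Phi$.
\end{enumerate}
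\end{tcolorbox}

For a clause $c$ of $\Phi$, apply Theorem~\ref{thm:hidden} with $\pi=\mu_{\Phi-c}$. By Lemma~\ref{lem:free}, step~1 misses $c$ with probability $o(1)$. So whp it misses at most $\rho n$ clauses.

The number $1/\theta$ exceeds every power of $\log n$. So whp every clause with violation probability at least $\theta$ is inconsistent. By Hoeffding's inequality, whp all $O(n^2)$ quantities~\eqref{eq:test} determined by $\Phi$ are estimated to within $T^{-1/3}<\theta/2$. By Lemma~\ref{lem:valid}, $\widehat\Phi$ contains only implied clauses, and only clauses of $\Phi$ if $k\ge4$.

Suppose that a missing clause $c$ has a variable $v$ that lies in no other missing clause. The next pass tries the subset consisting of the other clauses of $\Phi$ containing $v$, and it finds $c$ by Lemma~\ref{lem:test}. By (P3), each pass multiplies the number of missing clauses by at most $1-1/(2k)$. None is left at the end.

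Step~1 takes time $O(n^{3+\eps})$. By (P1) and Lemma~\ref{lem:valid}, each variable has $n^{o(1)}$ subsets to try, so step~2 takes time $n^{2+o(1)}$. We abort any execution that exceeds the time bound. \qed

\section{Resilience of random CNF formulas up to the threshold}\label{sec:res}

In this section $\Phi$ is drawn from the literal model with $m\in\{\lfloor\alpha n\rfloor-1,\lfloor\alpha n\rfloor\}$ clauses, and $n$ is large.

For a set $\Omega$ of assignments and $0<p<1$, let $q_{j,p}(\Omega)$ be the largest integer $z$ such that $\PP[Z(\Omega\wedge\Gamma)<z]\le p$, where $\Gamma$ is a uniform sequence of $j$ literals on distinct variables. This quantile is monotone in $\Omega$. Its defining inequality also holds for shorter sequences.

\begin{proposition}\label{prop:random}
There is $K=K(k,\alpha)$ such that, whenever $j\to\infty$ and $j=o(\ln n)$, whp
\[
q_{j,e^{-j}}(\Phi)\ge e^{-Kj}Z(\Phi).
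\]
\end{proposition}

We first deduce Lemmas~\ref{lem:free} and~\ref{lem:strong}, and then prove the proposition.

\subsection{From random sets to all sets (Proof of Lemmas~\ref{lem:free} and~\ref{lem:strong})}

The \emph{closure} $(U,I)$ of a set $P$ of variables is built from $U=P$ and $I=\emptyset$. A \emph{boundary clause} is a clause outside $I$ that meets $U$. If some boundary clause has at most $k-2$ distinct variables outside $U$, move it to $I$. Otherwise, if two boundary clauses share a variable outside $U$, move both to $I$. Add the variables of the moved clauses to $U$. Repeat this operation, breaking ties by index, while it is possible.

Let $\mathcal E_P\subseteq\{\pm1\}^V$ be the set of assignments under which every clause outside $I$ has a true literal outside $U$. Membership in $\mathcal E_P$ does not depend on the variables in $U$.

\begin{lemma}\label{lem:step}
Let $2k^2\le r\le j\le\ln n$ and $(2ek\alpha r/j)^j\le p^{k-1}$. Fix $P$ with $|P|\le r$.
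\begin{itemize}
\item[(i)] Except with probability $2^{k+1}p^{k-1}+n^{-k-1/2}$, we have $|I|\le2k$, $|U|\le2r$, and $Z(\mathcal E_P)\ge q_{j,p}(\Phi)$.
\item[(ii)] Whp $I=\emptyset$. Except with probability $n^{-1.9}$, a fixed assignment of $P$ extends to an assignment of $U$ that satisfies $I$.
\end{itemize}
\end{lemma}

\begin{proof}
After $a$ operations we have $|I|\le2a$ and $|U\setminus P|\le(k-1)|I|-a$. Call any pair of a set $U\supseteq P$ and a set $I$ of clause indices with these bounds an \emph{$a$-candidate}. Its \emph{weight} is $(|U|/n)^{k|I|}$, the probability that the clauses indexed by $I$ lie on $U$. For $a\le k+1$, the $a$-candidates have total weight at most
\[
\sum_{i\le2a}m^i\cdot O\bigl(n^{(k-1)i-a}\bigr)\Bigl(\frac{O(\ln n)}n\Bigr)^{ki}=n^{-a+o(1)}.
\]
This bounds the probability of making at least $a$ operations. The only $0$-candidate has weight $1$.

For (ii), suppose that there is at most one operation and that no clause lies entirely on $P$. This fails with probability at most $n^{-2+o(1)}$. Then $I$ is empty, or is one clause with a variable outside $P$, or is two clauses with at least two variables outside $P$ each. In every case $I$ can be satisfied outside $P$.

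For (i), there are at most $k$ operations except with probability $n^{-k-1/2}$. This gives the bounds on $|I|$ and $|U|$. The candidates with $a\le k$ have total weight at most $2$. Fix one, and condition on its clauses lying on $U$. Let $J$ be the number of other clauses that meet $U$. Then
\[
\PP[J>j]\le\binom mj\Bigl(\frac{2kr}n\Bigr)^j\le p^{k-1}.
\]

Condition also on which positions of the other clauses lie in $U$, and on the formula $\Phi'$ formed by the clauses that avoid $U$. Assume that $J\le j$ and that each of the $J$ clauses has exactly one position in $U$, as it must if the candidate is the closure. Their remaining literals form a $J\times(k-1)$ array of independent uniform literals outside $U$. Call a column $\Gamma$ \emph{bad} if its variables are distinct and $Z(\Phi'\wedge\Gamma)<q_{j,p}(\Phi')$. The columns are independent, and each is bad with probability at most $p(1-|U|/n)^{-j}\le2p$.

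If the candidate is the closure, all variables in the array are distinct. A column $\Gamma$ that is not bad then gives
\[
Z(\mathcal E_P)\ge Z(\Phi'\wedge\Gamma)\ge q_{j,p}(\Phi')\ge q_{j,p}(\Phi).
\]
Summing over candidates bounds the remaining failure probability by $2(p^{k-1}+(2p)^{k-1})\le2^{k+1}p^{k-1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:free}]
Let $j\to\infty$ with $j=o(\ln n)$. Apply Lemma~\ref{lem:step} and Proposition~\ref{prop:random} to $\Phi-c$, with $P=\vbl(c)$, $r=2k^2$, and $p=e^{-j}$. Whp $|P|=k$, $U=P$, and $I=\emptyset$. Then $\mathcal E_P$ consists of solutions of $\Phi-c$ and is contained in $F_c$. So whp $c$ is $e^{-Kj}$-free. The lemma follows because $j$ may grow arbitrarily slowly.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:strong}]
Put $x_0=1$ and
\[
x_{h+1}=\max\{2,4ek\alpha\}\,x_h\exp\bigl(2(k-1)^{h+1}x_h\bigr).
\]
Then $x_h\ge(k-1)^h$, so $x_{h+1}\le2^{Ax_h^2}$ for a constant $A\ge2$. The numbers $y_h=4Ax_h^2$ satisfy $y_{h+1}\le2^{y_h}$. Hence there is $H=\log^*n-O(1)$ with $x_{H+1}\le\log\log n$. Define
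\[
j=\Bigl\lceil\frac{4\ln n}{(k-1)^H}\Bigr\rceil=\Theta(\Lambda),\qquad j_h=\Bigl\lfloor\frac j{x_h}\Bigr\rfloor,\qquad p_h=\max\bigl\{e^{-((k-1)^h+1)j/2},\,n^{-1.8}\bigr\}.
\]
Then $p_0=e^{-j}$, $p_H=n^{-1.8}$, $j_{H+1}\ge2k^2$, and $\sum_{h\ge1}j_h\le j$. For $h\le H$ we have $j_h\ge j/(2x_h)$, and so
\[
\Bigl(\frac{2ek\alpha j_{h+1}}{j_h}\Bigr)^{j_h}\le\exp\bigl(-2(k-1)^{h+1}x_hj_h\bigr)\le e^{-(k-1)^{h+1}j}\le p_h^{k-1}.
\]
Thus Lemma~\ref{lem:step} applies with $(r,j,p)$ equal to $(j_{h+1},j_h,p_h)$.

Write $q_h=q_{j_h,p_h}(\Phi)$. A fixed sequence $\Gamma$ of $j_{h+1}$ literals on distinct variables has $Z(\Phi\wedge\Gamma)<4^{-j_{h+1}}q_h$ with probability $O(p_h^{k-1}+n^{-1.9})$. By Markov's inequality applied to the fraction of such sequences,
\[
\PP\bigl[q_{h+1}<4^{-j_{h+1}}q_h\bigr]=O\Bigl(\frac{p_h^{k-1}+n^{-1.9}}{p_{h+1}}\Bigr)=O(e^{-j/2}+n^{-0.1}).
\]
These errors sum to $o(1)$ over $h<H$. Together with Proposition~\ref{prop:random}, this shows that whp
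\[
4^{-j_{H+1}}q_H\ge4^{-j}e^{-Kj}Z(\Phi)\ge e^{-C_0\Lambda}Z(\Phi)
\]
for a suitable $C_0$.

Finally, use Lemma~\ref{lem:step}(i) with $h=H$. Since $1.8(k-1)>k+1/2$, its failure probability is $O(n^{-k-1/2})$. For (a), take a union bound over the at most $n^k$ sets $P$. For (b), condition on $c$, apply the lemma to $\Phi-c$, and take a union bound over the $O(n^2)$ pairs of a clause index and a variable $y$. In this case use also $q_{j_H,p_H}(\Phi-c)\ge q_H$. In both cases $\mathcal E_P$ has at least $4^{-j_{H+1}}q_H$ restrictions to $V\setminus U$, as required.
\end{proof}

\subsection{From most literals to all literals (Proof of Proposition~\ref{prop:random})}

The hypothesis $\alpha<\alpha_\star(k)$ enters through the next lemma, proved in Section~\ref{sec:most}.

\begin{lemma}\label{lem:most}
For every $\eta\in(0,1/2]$ there is $K_1$ with the following property. Let $t\to\infty$ with $t\le\ln n$, and let $\ell_1,\dots,\ell_t$ be independent uniform literals. Whp over $\Phi$ and these literals,
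\[
\mu_\Phi(\text{at most $\eta t$ of the $\ell_i$ are false})\ge e^{-K_1t}.
\]
\end{lemma}

Put $d=2k\alpha$, $y=2e^{1+5d}$, $\epsilon_0=1/y$, and $u_*=\lceil(2+\ln y)j\rceil=o(\ln n)$. Let $n_u=\lfloor\epsilon_0n\rfloor-2u$. Define $Q_0(\Omega)=Z(\Omega)$. For $1\le u\le u_*$, define
\[
Q_u(\Omega)=\text{the $n_u$-th smallest of the $2n$ numbers }Q_{u-1}(\Omega\wedge\ell).
\]
For $u>u_*$ put $Q_u=-1$. By induction, $Q_u(\Omega)$ is nondecreasing in $\Omega$ and nonincreasing in $u$. We need two more properties.
\begin{itemize}
\item[(Q1)] At most $\epsilon_0n$ literals $\ell$ have $Q_u(\Omega\wedge\ell)<Q_{u+1}(\Omega)$.
\item[(Q2)] If $\Omega$ does not depend on the variable of $\ell$, then $Q_u(\Omega\wedge\ell)\ge Q_{u+1}(\Omega)$.
\end{itemize}
Property (Q1) is immediate. For $u=0$, (Q2) holds because at least $n$ literals keep at most half of $\Omega$. For $1\le u<u_*$, induction gives $Q_{u-1}(\Omega\wedge\ell'\wedge\ell)\ge Q_u(\Omega\wedge\ell')$ for all but two literals $\ell'$. The right side is below $Q_{u+1}(\Omega)$ for fewer than $n_{u+1}=n_u-2$ literals, so (Q2) follows.

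\begin{lemma}\label{lem:branch}
Let $W\subseteq V$ have size at least $\max\{n-u,n/2\}$. Let $\Psi$ consist of at most $\alpha n$ independent random clauses on $W$, and let $\Gamma$ consist of $r$ independent uniform literals on $W$. Then
\[
\PP[Q_u(\Psi\wedge\Gamma)<Q_{u_*}(\Psi)]\le y^re^{u-u_*}.
\]
\end{lemma}

\begin{proof}
We use downward induction on $u$. The bound is at least $1$ if $u+r\ge u_*$, and otherwise the event is empty if $r=0$. So let $r\ge1$ and $u+r<u_*$.

Let $P$ be the set of variables of $\Gamma$. Except with probability $O(r^2/n)$, we have $|P|=r$ and no clause has two positions in $P$. The number $J$ of clauses that meet $P$ is binomial with mean at most $dr$. Condition on $\Gamma$ and on which positions lie in $P$. The clauses avoiding $P$ form a random formula $\Psi'$ on $W'=W\setminus P$. Deleting the position in $P$ from each other clause gives independent random $(k-1)$-clauses $c_1,\dots,c_J$ on $W'$. By monotonicity and (Q2),
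\[
Q_u(\Psi\wedge\Gamma)\ge Q_{u+r}(\Psi'\wedge c_1\wedge\dots\wedge c_J),\qquad Q_{u_*}(\Psi)\le Q_{u_*}(\Psi').
\]

Fix $\Psi'$ and let $f_v(\Omega)=\mathbf 1[Q_v(\Omega)<Q_{u_*}(\Psi')]$. Define two averaging operators by
\[
\mathsf Tf(\Omega)=\E f(\Omega\wedge\ell),\qquad\mathsf Cf(\Omega)=\E f(\Omega\wedge c),
\]
where $\ell$ is a random literal and $c$ a random $(k-1)$-clause on $W'$. A clause contains each of its literals as a set of assignments, so $\mathsf Cf_v\le(\mathsf Tf_v)^{k-1}$. Wherever $f_{v+1}=0$, (Q1) gives $\mathsf Tf_v\le\epsilon_0$. Since $k\ge3$ and $f_v\le f_{v+1}$,
\[
\mathsf Cf_v\le(1+\epsilon_0\mathsf T)f_{v+1}.
\]
The operators commute and preserve inequalities. Therefore
\[
\mathsf C^Jf_{u+r}\le\sum_i\binom Ji\epsilon_0^i\,\mathsf T^if_{u+r+J}.
\]

Evaluate this at $\Psi'$ and average over $\Psi'$. By induction, $\E\,\mathsf T^if_{u+r+J}(\Psi')\le y^ie^{u+r+J-u_*}$. Since $\epsilon_0y=1$, the probability in the lemma is at most
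\[
O(r^2/n)+e^{u+r-u_*}\,\E(2e)^J\le O(r^2/n)+e^{u-u_*}e^{(1+5d)r}.
\]
Each term is at most $\frac12y^re^{u-u_*}$, the first because $e^{-u_*}=n^{-o(1)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
Lemma~\ref{lem:branch} with $u=0$ and $r=j$ gives $\PP[Z(\Phi\wedge\Gamma)<Q_{u_*}(\Phi)]\le e^{-2j}$. By Markov's inequality, whp the probability given $\Phi$ is at most $e^{-j}/2$. It is then at most $e^{-j}$ given that the variables of $\Gamma$ are distinct. So whp $q_{j,e^{-j}}(\Phi)\ge Q_{u_*}(\Phi)$.

It remains to bound $Q_{u_*}(\Phi)$. Put $t=\lceil16u_*/\epsilon_0\rceil$. Choose a constant $\eta\in(0,1/2]$ so small that $\sum_{i\le\eta t}\binom ti\le e^{\epsilon_0t/128}$. Fix a satisfiable $\Phi$ with $Q_{u_*}(\Phi)<z:=2^{-t}e^{-K_1t}Z(\Phi)$.

Impose independent uniform literals one by one, keeping an index $u$ such that the current set has $Q_u<z$. Each literal lets us keep $u$. If $u\ge1$, then with probability at least $n_u/(2n)\ge\epsilon_0/4$ it lets us lower $u$ by one. By the Chernoff bound, any fixed $t/2$ or more of the literals $\ell_1,\dots,\ell_t$ leave fewer than $z$ solutions, except with probability $e^{-\epsilon_0t/64}$.

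With probability at least $1/2$, this holds for all subsets that omit at most $\eta t$ literals. Then fewer than $2^tz$ solutions falsify at most $\eta t$ literals, so the conclusion of Lemma~\ref{lem:most} fails. Such formulas $\Phi$ therefore have probability $o(1)$. As $t=O(j)$, the proposition follows.
\end{proof}

\subsection{Satisfying most literals (Proof of Lemma~\ref{lem:most})}\label{sec:most}

We use the following lemma, proved in Section~\ref{sec:entropy}.

\begin{lemma}\label{lem:entropy}
There is a locally Lipschitz function $\phi$ on $(0,\alpha_\star)$ such that $\frac1n\ln Z\to\phi(a)$ in probability for a random formula with $(a+o(1))n$ clauses.
\end{lemma}

Let $L_0$ be a Lipschitz constant of $\phi$ on $[\alpha/2,\alpha]$, and put $\xi=\eta/7$. Choose constants $\gamma>0$ and $g,B\in\mathbb N$, in this order, such that
\begin{gather*}
\gamma+\alpha\gamma^2<\xi,\qquad(1-\gamma)^k\ge2/3,\qquad(1-(\xi/2)^k)^g\le\xi,\qquad B\ge4g,\\
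\beta:=-B\ln(1-2^{1-k})\ge(\ln k+2gL_0+1)/\xi.
\end{gather*}

\paragraph{Soft unit clauses inside the formula}
Fix a set $Y$ of $\lfloor\gamma n\rfloor$ variables and let $V_0=V\setminus Y$. A clause is \emph{pendant} if its first literal, the \emph{head}, is on $V_0$, and its other literals are on variables of $Y$ that occur only once in $\Phi$. If a literal is the head of exactly $B$ pendant clauses, these clauses form a \emph{bundle}. Let $A=\{a_1,\dots,a_r\}$ be the heads of the bundles, ordered by least clause index. Let $E$ be the set of literals on $V_0$ that head $0$ or $B$ pendant clauses.

By Chebyshev's inequality, whp there are $(b+o(1))n$ pendant clauses, for a constant $0<b\le\alpha\gamma^{k-1}$. Given their indices, their heads are independent and uniform. So whp $r=(\rho+o(1))n$ for a constant $0<\rho\le\alpha/B$, and $|E\setminus A|\ge2(1-\xi)n$. Let $\mathcal R$ be the last $gr$ clauses that lie entirely on $V_0$. Whp they exist and are among the last $2g\rho n\le\alpha n/2$ clauses.

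Reveal the indices that form $\mathcal R$ and each bundle, and all literals except those in $\mathcal R$ and the heads of bundles. This determines $r$ and $E$. Assume the preceding whp properties. Conditionally, $(a_1,\dots,a_r)$ is a uniform sequence of distinct elements of $E$. Independently of it, $\mathcal R$ consists of independent random clauses on $V_0$.

For an assignment $\sigma$ of $V_0$, let $\nu(\sigma)$ count its extensions that satisfy all clauses outside $\mathcal R$ and the bundles. Whp $\nu\ne0$. Write $\nu(f)=\sum_\sigma\nu(\sigma)f(\sigma)$. For a literal or clause $a$ on $V_0$, let $\omega_a$ be $1$ where $a$ is true and $e^{-\beta}$ elsewhere. Let $\omega_A$ and $\omega_{\mathcal R}$ be the products over $A$ and $\mathcal R$. Summing over the variables of degree one shows that $\sigma$ extends to exactly
\begin{equation}\label{eq:weight}
\nu(\sigma)\,\mathbf 1_{\mathcal R}(\sigma)\,\omega_A(\sigma)
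\end{equation}
solutions of $\Phi$. Likewise $\nu(\omega_A)=Z(\Phi-\mathcal R)$.

\paragraph{Most heads are true}
We compare one head with a block of $g$ clauses. For any distribution $\nu'$ on assignments of $V_0$, let the \emph{cost} of a weight $\omega$ be $-\ln\nu'(\omega)\ge0$. Let $x\in[0,\beta]$ be the $\lceil\xi n\rceil$-th largest cost of a literal. A literal drawn uniformly from a set of at least $n$ literals has expected cost at most $x+\xi\beta$.

With probability at least $1-\xi$, one of $g$ random clauses has all its literals of cost at least $x$. The weight of a clause is at most the sum of the weights of its literals, so the block then costs at least $x-\ln k$. Thus a literal costs at most $2\xi\beta+\ln k$ more than a block, in expectation.

Replace the $r$ blocks of $\mathcal R$ by $a_1,\dots,a_r$ one at a time, each time conditioning on the other factors. This gives
\[
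\E\ln\nu(\omega_{\mathcal R})\le\E\ln\nu(\omega_A)+r(2\xi\beta+\ln k).
\]
Changing one clause or one head changes the corresponding logarithm by at most $\beta$. By Azuma's inequality, which also applies to sampling without replacement, whp both logarithms are within $o(n)$ of their means. Lemma~\ref{lem:entropy} gives whp $\ln Z(\Phi-\mathcal R)\le\ln Z(\Phi)+2gL_0\rho n+o(n)$. By the choice of $\beta$, whp
\[
\nu(\mathbf 1_{\mathcal R})\le\nu(\omega_{\mathcal R})\le e^{3\xi\beta r}Z(\Phi).
\]
By~\eqref{eq:weight}, the solutions that falsify more than $4\xi r$ heads have $\mu_\Phi$-measure at most $e^{-\xi\beta r}=o(1)$.

\paragraph{Moving $t$ bundles}
The weights~\eqref{eq:weight} depend only on the set $A$, and its order is uniform. Since $t\to\infty$, Chebyshev's inequality shows that whp
\begin{equation}\label{eq:first}
\mu_\Phi(\text{at most $5\xi t$ of $a_1,\dots,a_t$ are false})\ge1/2.
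\end{equation}
Let $b_1,\dots,b_t$ be a uniform sequence of distinct elements of $E\setminus A$. Replace the heads $a_1,\dots,a_t$ by them to obtain $\Phi'$. This preserves the conditional law of the formula, so whp~\eqref{eq:first} holds for $\Phi'$ and the $b_i$. The replacement changes each weight~\eqref{eq:weight} by a factor between $e^{-\beta t}$ and $e^{\beta t}$. Hence whp
\[
\mu_\Phi(\text{at most $5\xi t$ of $b_1,\dots,b_t$ are false})\ge\tfrac12e^{-2\beta t}.
\]
Finally, couple the $b_i$ with the $\ell_i$ by taking $b_i=\ell_i$ whenever $\ell_i\in E\setminus(A\cup\{b_1,\dots,b_{i-1}\})$. Whp they differ in at most $2\xi t$ places. The lemma follows with $K_1=2\beta+1$. \qed

\subsection{Regularity of the entropy (Proof of Lemma~\ref{lem:entropy})}\label{sec:entropy}

Abbe and Montanari~\cite{AM} proved convergence outside a countable set of densities, assuming that the probability of unsatisfiability decays fast enough. We add concavity, which removes the exceptions and gives the Lipschitz bound. The required decay follows from the next result, which we state for the literal model as in~\cite[Section~3.1 and Proposition~3.5]{Gam}.

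\begin{theorem}[\cite{Car,OAI}]
Let $H_n$ be the largest $m\le2^{k+1}n$ for which the first $m$ random clauses are satisfiable. Then $H_n/n\to\alpha_\star(k)$ in probability, and $\mathrm{Var}(H_n)=O(n^{1+2/k})$.
\end{theorem}

Let $Z_n(a)$ count the solutions of a formula with $\mathrm{Poisson}(an)$ random clauses on $n$ variables. By Chebyshev's inequality, $\PP[Z_n(a)=0]=O(n^{-1/3})$ for $a<\alpha_\star$.

\paragraph{Interpolation}
Split the variables into blocks of sizes $n_i=\gamma_in$. Take densities with $a^{-1/(k-1)}=\sum_i\gamma_ia_i^{-1/(k-1)}$, and let $Z_i$ be independent copies of $Z_{n_i}(a_i)$. We claim that
\begin{equation}\label{eq:laplace}
\E e^{-\lambda Z_n(a)}\le\E e^{-\lambda\prod_iZ_i}\qquad\text{for all }\lambda>0.
\end{equation}
For $\tau\in[0,1]$, take $\mathrm{Poisson}(\tau an)$ clauses on all variables and $\mathrm{Poisson}((1-\tau)a_in_i)$ clauses on block $i$. Let $Z$ count the solutions. Adding a clause that $X$ solutions violate multiplies $e^{-\lambda Z}$ by $e^{\lambda X}$. Expanding this exponential gives
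\[
\frac{d}{d\tau}\E e^{-\lambda Z}=n\,\E\Bigl[e^{-\lambda Z}\sum_{l\ge1}\frac{\lambda^l}{l!}\sum_{\sigma^1,\dots,\sigma^l}\Bigl(a\Bigl(\sum_i\gamma_if_i\Bigr)^k-\sum_i\gamma_ia_if_i^k\Bigr)\Bigr].
\]
Here the inner sum is over $l$-tuples of solutions, and $f_i$ is the fraction of literals of block $i$ that are false in all of them. By H\"older's inequality, $\sum_i\gamma_if_i\le(\sum_i\gamma_ia_if_i^k)^{1/k}a^{-1/k}$. So the derivative is nonpositive, which proves~\eqref{eq:laplace}.

\paragraph{Limit and concavity}
Let $\psi_n(a)=\E\ln(1+Z_n(a))$. We have $\ln(1+x)=\int_0^\infty(1-e^{-\lambda x})e^{-\lambda}\,d\lambda/\lambda$, and $2(1+xx')\ge(1+x)(1+x')$ for $x,x'\ge1$. So for two blocks with $n_1,n_2\ge n/3$ and $a_1,a_2<\alpha_\star$, inequality~\eqref{eq:laplace} gives
\begin{equation}\label{eq:super}
\psi_n(a)\ge\psi_{n_1}(a_1)+\psi_{n_2}(a_2)-O(n^{2/3}).
\end{equation}
A theorem of de Bruijn and Erd\H os~\cite[Theorem~23]{dBE} states that if $b_{n_1+n_2}\ge b_{n_1}+b_{n_2}-h(n_1+n_2)$ whenever $1/2\le n_1/n_2\le2$, where $h$ is positive and increasing and $\int_1^\infty h(x)x^{-2}dx<\infty$, then $b_n/n$ has a limit. Taking $a_1=a_2=a$ shows that $\psi_n(a)/n$ converges to some $\phi(a)\in[0,\ln2]$. Taking $n_1=n_2$ shows that $\phi$ is midpoint concave as a function of $a^{-1/(k-1)}$. Being bounded, it is concave in this variable, and hence locally Lipschitz.

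\paragraph{Concentration}
Fix $\zeta>0$ and use $r$ nearly equal blocks of density $a$, where $r$ is constant. Whp all blocks are satisfiable. The sum $\sum_i\ln(1+Z_i)$ has mean $(\phi(a)+o(1))n$ and variance $O(n^2/r)$. So $\prod_iZ_i\ge e^{(\phi(a)-\zeta)n}$ except with probability $O(1/(r\zeta^2))+o(1)$. Apply~\eqref{eq:laplace} with $1/\lambda=e^{(\phi(a)-2\zeta)n}$ to get
\[
\PP[Z_n(a)\le1/\lambda]\le e\,\E e^{-\lambda Z_n(a)}=O(1/(r\zeta^2))+o(1).
\]
Since $r$ is arbitrary, this probability is $o(1)$. The bounded random variable $\frac1n\ln(1+Z_n(a))$ thus has mean tending to $\phi(a)$ and a vanishing lower tail. So it converges in probability. Monotonicity in the number of clauses and continuity of $\phi$ give the same limit for $(a+o(1))n$ clauses. \qed

\section{Information-theoretic lower bound of sample complexity}\label{sec:lower}

We prove Theorem~\ref{thm:lower}. As in~\cite{FYYZ}, we use many disjoint gadgets that are hard to tell apart. Here they must occur as components of the random formula.

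\subsection{The gadget}

Let $\mathcal T_0$ be a single variable. The formula $\mathcal T_i$ has a root $x$ and $D_i$ clauses $x\vee\neg x_1\vee\dots\vee\neg x_{k-1}$, where the negated variables are the roots of disjoint copies of $\mathcal T_{i-1}$. Let $\varrho_i$ be the odds that the root is false in a uniform solution of $\mathcal T_i$. Then $\varrho_0=1$ and
\[
\varrho_i=\bigl(1-(1+\varrho_{i-1})^{-(k-1)}\bigr)^{D_i}\le(k\varrho_{i-1})^{D_i}.
\]
Choose a constant $D_1\ge2$ with $k^2\varrho_1\le1/e$. If all $D_i\ge2$, then $k^2\varrho_i\le(k^2\varrho_{i-1})^{D_i}$. Hence $\varrho_h\le\exp(-D_2\cdots D_h)$.

The formula $\mathcal T_h$ contains $N_i=\prod_{i<l\le h}(k-1)D_l$ copies of $\mathcal T_i$. Let $c_0>0$ be a small constant. Take $D_i=2^{D_{i-1}}$ as long as this keeps $N_0\le c_0\ln n$. Then add one last level with the largest $D_h$ that keeps this bound, if that value is at least $2$. This gives $2\le D_i\le2^{D_{i-1}}$, $h\le\log^*n+1$, and $N_0\ge c_0\ln n/(2k)$. Therefore
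\[
\ln(1/\varrho_h)\ge\frac{N_0}{D_1(k-1)^h}=\Omega(\Lambda).
\]

The \emph{gadget} is $\mathcal T_h$ together with a \emph{probe} clause $x\vee y_1\vee\dots\vee y_{k-1}$, where $x$ is the root and the $y_i$ are new variables. A \emph{copy} is a connected component of $\Phi$ that equals the gadget up to renaming, negating variables, and reordering.

\begin{lemma}
For small $c_0$, the gadget has at most $\frac14\log n$ variables, and whp $\Phi$ contains at least $n^{2/3}$ copies.
\end{lemma}

\begin{proof}
The gadget has $b$ clauses and $v=(k-1)b+1=O(N_0)$ variables. Its hypergraph has at most $v(k!)^b\prod_x\deg(x)!$ automorphisms. This is $e^{O(N_0)}$, because $N_iD_i\ln D_i\le N_{i-1}D_{i-1}\le N_{i-2}$ for $i\ge2$ and $\sum_iN_i\le2N_0$. So there are $W\ge v!\,b!\,e^{-O(N_0)}$ ways to form the gadget on $v$ given variables with $b$ given clause indices. The number $X$ of copies satisfies
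\[
\E X=\binom nv\binom mbW(2n)^{-kb}\Bigl(1-\frac vn\Bigr)^{k(m-b)}\ge ne^{-O(N_0)}\ge n^{3/4}.
\]
Distinct copies are disjoint, so the same count gives $\E[X(X-1)]\le(\E X)^2(1-v/n)^{-2kb}$. This is $(1+o(1))(\E X)^2$, and Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Sample complexity of approximate learning (Proof of Theorem~\ref{thm:lower})}

Identify each copy with the gadget by a rule that ignores the signs of variables of degree one. The \emph{hidden bit} of a copy is the sign with which $y_1$ occurs. Let $\mathcal F$ reveal all of $\Phi$ except these bits. Given $\mathcal F$, they are independent and uniform, and they do not affect $Z(\Phi)$. Assume that $\Phi$ is satisfiable and has at least $n^{2/3}$ copies.

A copy is \emph{active} in an assignment if all literals of its probe, other than the one on $y_1$, are false. Under $\mu_\Phi$ the copies are active independently. Each is active with probability at most $\varrho_h$. The probability is positive, because the all-false assignment satisfies $\mathcal T_h$, and so it is at least $2^{-v}\ge n^{-1/4}$.

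Suppose that $T\le1/\varrho_h$. Call a copy \emph{unseen} if it is active in no sample. Each copy is unseen with probability at least $1/4$, independently, so whp at least $n^{2/3}/5$ copies are unseen. The likelihood of the samples does not depend on the hidden bits of unseen copies. Given $\mathcal F$ and the samples, these bits therefore remain independent and uniform.

Let $\mathcal A$ be the set of assignments in which at least $n^{1/3}$ unseen copies are active. It is determined by $\mathcal F$ and the samples. Whp $\mu_\Phi(\mathcal A)=1-o(1)$, since the number of active unseen copies is binomial with mean at least $n^{5/12}/5$. On the other hand, a fixed assignment in $\mathcal A$ is a solution only if it agrees with $n^{1/3}$ independent uniform bits. Hence
\[
\E\,\widehat\mu(\mathcal A\wedge\Phi)\le2^{-n^{1/3}}.
\]
The event $\mathcal A\wedge\Phi$ shows that $d_{\rm TV}(\widehat\mu,\mu_\Phi)\to1$ in probability. Since $1/\varrho_h=e^{\Omega(\Lambda)}$, the theorem follows. \qed

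\begin{thebibliography}{99}\small
\bibitem{AM} E.~Abbe and A.~Montanari. On the concentration of the number of solutions of random satisfiability formulas. \emph{Random Structures \& Algorithms}, 2014. arXiv:1006.3786.
\bibitem{AL} R.~Aharoni and N.~Linial. Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. \emph{J. Combin. Theory Ser. A}, 1986.
\bibitem{BGT} M.~Bayati, D.~Gamarnik, and P.~Tetali. Combinatorial approach to the interpolation method and scaling limits in sparse random graphs. \emph{Ann. Probab.}, 2013.
\bibitem{BCSV} A.~Blanca, Z.~Chen, D.~\v Stefankovi\v c, and E.~Vigoda. Structure learning of $H$-colorings. \emph{ACM Trans. Algorithms}, 2020.
\bibitem{Bre} G.~Bresler. Efficiently learning Ising models on arbitrary graphs. \emph{STOC}, 2015.
\bibitem{BGS} G.~Bresler, D.~Gamarnik, and D.~Shah. Structure learning of antiferromagnetic Ising models. \emph{NIPS}, 2014.
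\bibitem{dBE} N.~G.~de Bruijn and P.~Erd\H os. Some linear and some quadratic recursion formulas II. \emph{Indag. Math.}, 1952.
\bibitem{Car} G.~Carenini. ECCC Report TR26-229, 2026.
\bibitem{CO} A.~Coja-Oghlan. A better algorithm for random $k$-SAT. \emph{SIAM J. Comput.}, 2010.
\bibitem{DSS} J.~Ding, A.~Sly, and N.~Sun. Proof of the satisfiability conjecture for large $k$. \emph{Ann. of Math.}, 2022.
\bibitem{FYYZ} W.~Feng, X.~Yang, Y.~Yu, and Y.~Zhang. Learning CNF formulas from uniform random solutions in the local lemma regime. arXiv:2511.02487, 2025.
\bibitem{FL} S.~Franz and M.~Leone. Replica bounds for optimization problems and diluted spin systems. \emph{J. Stat. Phys.}, 2003.
\bibitem{Fri} E.~Friedgut. Sharp thresholds of graph properties, and the $k$-SAT problem. \emph{J. Amer. Math. Soc.}, 1999.
\bibitem{GMM} J.~Gaitonde, A.~Moitra, and E.~Mossel. Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. \emph{STOC}, 2025.
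\bibitem{Gam} D.~Gamarnik. The satisfiability conjecture for random $k$-SAT formulas. Human-friendly exposition of the recent OpenAI resolution. arXiv:2611.10139, 2026.
\bibitem{HKM} L.~Hamilton, F.~Koehler, and A.~Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. \emph{NIPS}, 2017.
\bibitem{KM} A.~Klivans and R.~Meka. Learning graphical models using multiplicative weights. \emph{FOCS}, 2017.
\bibitem{KMRSZ} F.~Krzakala, A.~Montanari, F.~Ricci-Tersenghi, G.~Semerjian, and L.~Zdeborov\'a. Gibbs states and the set of solutions of random constraint satisfaction problems. \emph{PNAS}, 2007.
\bibitem{Mon} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Trans. Telecommunications}, 2008.
\bibitem{OAI} OpenAI. A limiting satisfiability threshold for every fixed clause size. Preprint, github.com/openai/math, 2026.
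\bibitem{OAIv} OpenAI. Variance of the random $k$-SAT hitting time. Preprint, github.com/openai/math, 2026.
\bibitem{RT} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem{Rec} Sampling solutions of random $k$-SAT up to the reconstruction threshold. arXiv:2612.35227, 2026.
\bibitem{Sel} L.~Sellie. Exact learning of random DNF over the uniform distribution. \emph{STOC}, 2009.
\bibitem{Val} L.~G.~Valiant. A theory of the learnable. \emph{Commun. ACM}, 1984.
\end{thebibliography}

\end{document}
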